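# Square-Root Time Algorithms for the Shapley Value in Bankruptcy Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to compute the Shapley value $\phi$ of a bankruptcy game with $n$ claimants and integer data. We give a randomized algorithm that finds all $n$ awards to within one monetary unit in time $\tilde O(n+\sqrt{\phi_{\max}})$, where the largest award $\phi_{\max}$ is at most the estate. More generally, in time $\tilde O(n+T)$ it finds every award $\phi_i$ with error at most $\min\{\phi_i/T,\ \phi_{\max}/T^2\}$. Its output lies in the core and respects the order of the claims. Under the $k$-SUM hypothesis for even $k$, accuracy of one unit cannot be reached in time $\tilde O(n+\phi_{\max}^{\gamma})$ for any $\gamma<1/2$. We also compute the Shapley value exactly in time proportional, up to a polynomial factor, to the square root of the number of coalitions that the estate can pay in full. This exponent is optimal under the same hypothesis.

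## 1 Introduction

Suppose that an estate $E$ is too small to meet the claims $w_1,\dots,w_n$ against it. Let the claimants arrive in random order, and pay each one as far as the remaining money allows. O'Neill [17] showed that the expected payments form the Shapley value of a cooperative game, now called the **bankruptcy game**.

Yamazaki and Matsui [21] analyse three ways to compute these payments. Dynamic programming takes $O(n^2E)$ time per player. Recursion takes $O(n^2\min\{\mathcal L,\mathcal W\})$ time, where $\mathcal L$ and $\mathcal W$ essentially count the coalitions claiming less and more than $E$. Sampling arrival orders gives relative error $\varepsilon$ in $\tilde O(n^3/\varepsilon^2)$ time.

An administrator needs every payment to be correct to the last monetary unit. When the estate consists of very many units, all three bounds can be large. We show that this task takes much less time than filling one row of the dynamic programming table. Our results, for integer data, are as follows.

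1. We give a randomized algorithm that, for any positive integer $T$, runs in time $\tilde O(n+T)$ and with high probability returns $\phi^A$ satisfying
$$|\phi^A_i-\phi_i|\le\min\left\{\frac{\phi_i}{T},\ \frac{\phi_{\max}}{T^2}\right\}\qquad\text{for all } i.$$
In particular, it finds all awards to within one unit in time $\tilde O(n+\sqrt{\phi_{\max}})$. This is our main result (Sections 4 and 5).
2. The output always lies in the core, and $w_i\le w_j$ implies $\phi_i^A\le\phi_j^A$. The algorithm is therefore a monotone fully polynomial-time randomized approximation scheme (FPRAS), as asked for in [21] (Section 5).
3. We give a deterministic exact algorithm using $O\big(n^2\sqrt{\min\{\mathcal L,\mathcal W\}}\big)$ arithmetic operations (Section 6).
4. Under the $k$-SUM hypothesis for even $k$, neither square root can be replaced by a smaller power. For the first, this concerns running times of the form $\tilde O(n+\phi_{\max}^\gamma)$. For the second, any polynomial factor in the input size is allowed (Section 3).

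The main algorithm draws a random trigonometric approximation of the rectified linear function. With about $T$ terms, its expected error is of order $T^{-2}$. The algorithm then averages this approximation over all arrival orders, for all players at once.

## 2 Preliminaries

### Bankruptcy Game

**Definition 2.1.** Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $E,w_1,\dots,w_n$ be positive integers. Write $w(S)=\sum_{i\in S}w_i$ and $W=w(N)$, and suppose $E<W$. The bankruptcy game $\mathrm{BG}[E;\boldsymbol w]$ has characteristic function $v(S)=\max\{0,E-w(N\setminus S)\}$.

Every vector $x$ with $0\le x_i\le w_i$ and $\sum_i x_i=E$ belongs to the core. Following [21], put
$$\mathcal L=\#\{S: |S|\le n-2,\ w(S)<E\},\qquad \mathcal W=\#\{S:|S|\ge2,\ w(S)>E\}.$$

Except in Section 6, time means bit operations on a random access machine. The notation $\tilde O$ hides a fixed power of the logarithms of $W$, the accuracy parameter and the inverse failure probability.

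### Shapley Value

**Definition 2.2.** The Shapley value $\phi_i$ is the expectation of $v(S\cup\{i\})-v(S)$, where $S$ is the set of predecessors of $i$ in a uniformly random order. We write $\phi_{\max}=\max_i\phi_i$, and $\phi(E)$ when the estate varies.

A given set of $s$ other players is the predecessor set with probability $c_s=s!(n-1-s)!/n!$. Reversing the order gives the random arrival formula
$$\phi_i=\mathbb E\big[(E-X)_+-(E-X-w_i)_+\big],\tag{1}$$
where $X$ is the total claim of the predecessors of $i$ and $x_+=\max\{0,x\}$.

We may generate the order from independent uniform arrival times in $[0,1]$. Given that $i$ arrives at time $p$, the variable $X$ becomes a sum $X_i(p)$ that includes each $w_j$, $j\ne i$, independently with probability $p$. Put $Y_i(p)=X_i(p)-E$. Since $x_+=(x+|x|)/2$, we obtain Owen's integral [18] in the form
$$\phi_i=\frac12\int_0^1\mathbb E\big[w_i+|Y_i(p)|-|Y_i(p)+w_i|\big]\,dp.\tag{2}$$

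**Lemma 2.3.**

(a) If $w_i\le w_j$, then $\phi_i\le\phi_j$.

(b) $\phi(E)+\phi(W-E)=\boldsymbol w$.

(c) Replacing every $w_i$ by $\min\{w_i,E\}$ leaves $\phi$ unchanged.

(d) If $w_i\le E$, then $\phi_i\ge w_iE/(2W)$.

**Proof.** Parts (a)–(c) are standard. For (a), we have
$$\phi_j-\phi_i=\sum_{S\subseteq N\setminus\{i,j\}}(c_{|S|}+c_{|S|+1})\big(v(S\cup\{j\})-v(S\cup\{i\})\big)\ge0.$$
For (b), the payment to $i$ from $E$ in one order and the payment from $W-E$ in the reverse order add up to $w_i$. The replacement in (c) does not change $v$.

For (d), the payment $\min\{w_i,(E-X)_+\}$ is nonnegative and at least $w_i(1-X/E)$. As $\mathbb E X_i(p)\le pW$, we get $\phi_i\ge w_i\int_0^{E/W}(1-pW/E)\,dp=w_iE/(2W)$. ∎

We now review earlier work. Aziz [3] proved that exact computation of $\phi$ is #P-hard. Liben-Nowell et al. [16] gave an FPRAS for monotone convex games, and Ushioda, Tanaka and Matsui [20] gave an order-preserving sampling method for weighted voting games. These sampling bounds are quadratic in $1/\varepsilon$.

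For the related problem of counting knapsack solutions, Gopalan et al. [8] obtained time $\tilde O(n^3/\varepsilon)$, and Feng and Jin [7] obtained $\tilde O(n^{1.5}/\varepsilon^2)$. Recently Chen, Ma, Mao and Zhang [4] reached $O(n+\varepsilon^{-1-\eta})$ for every fixed $\eta>0$. These schemes return a single count, and their bounds are at least linear in $1/\varepsilon$. Our bound $\tilde O(n+\varepsilon^{-1/2})$ for error $\varepsilon\phi_{\max}$ uses the continuity of the rectified linear function. It makes no claim about knapsack counting.

Several of our tools are borrowed. Splitting a kernel by Gaussians goes back to Ewald summation. Folding by a random period is the principle behind hashing sketches and sparse Fourier transforms [5, 9]. Jin and Wu [11] compute a subset sum generating function from its logarithm.

On the exact side, Klinz and Woeginger [13] applied the meet-in-the-middle method [10] to power indices. Kociumaka, Pissis and Radoszewski [14] solve a knapsack *decision* problem in about the square root of the number of choices that satisfy one constraint, and relate this to $k$-SUM. Section 6 is a counting counterpart of their result.

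## 3 Hardness Result

We first identify the running times that one can hope for.

> **Problem $k$-SUM**
>
> **Instance:** $k$ lists, each of $m$ integers with $O(\log m)$ bits.
>
> **Question:** Can one entry be chosen from each list so that the sum is zero?

Meet-in-the-middle takes time $\tilde O(m^{k/2})$ for even $k$. We use the even case of the $k$-SUM conjecture [1].

**Hypothesis 3.1.** For every even $k\ge4$ and every $\eta>0$, no bounded-error randomized algorithm solves $k$-SUM in time $O(m^{k/2-\eta})$.

The hypothesis does not assert that 3-SUM needs quadratic time or that Subset Sum needs time $2^{n/2}$. Algorithms that beat the latter bound have recently been announced [12, 15].

**Lemma 3.2.** Fix $k\ge2$. Consider $k$ nonempty lists with $n-1$ entries in total, all integers of absolute value at most $U$, where $U\ge1$ is an integer. Let $Z_i$ be the number of zero-sum choices that use entry $i$. One can construct $n$ claims and an estate $E$, all $O(U)$, with the following properties.

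(a) For each of the estates $E-1,E,E+1$, we have $\phi_{\max}=O(U/n)$ and $\mathcal L\le(n+1)^k$.

(b) The numbers $\nabla_i=\phi_i(E+1)-2\phi_i(E)+\phi_i(E-1)$ satisfy $\nabla_n-\nabla_i=(c_{k-1}+c_k)Z_i$ for $i<n$.

**Proof.** Put $B=kU+1$, $o_\ell=(k+1)^k+(k+1)^{\ell-1}$ and $E=B\sum_{\ell=1}^ko_\ell$. An entry $x$ of list $\ell$ becomes a player with claim $Bo_\ell+x$. Player $n$ claims $E+2$.

Any $k+1$ players together claim more than $E+1$. Thus only the first $k+1$ arrivals can be paid, and (a) follows.

A coalition claiming exactly $E$ consists of at most $k$ list entries. Since $B>kU$, its offsets $o_\ell$ sum to $E/B$ and its entries sum to zero. The digits in base $k+1$ show that it has one member from each list. Hence these coalitions are exactly the zero-sum choices. Let $Z$ be their number, and put $Z_n=0$. By (1),
$$\nabla_i=\Pr[X=E]-\Pr[X+w_i=E]=c_k(Z-Z_i)-c_{k-1}Z_i,$$
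which gives (b). ∎

**Theorem 3.3.** Assume Hypothesis 3.1, and let $0<\gamma<1/2$. No bounded-error randomized algorithm does any of the following for all bankruptcy games.

(i) Given $\varepsilon$, it finds all awards with error at most $\varepsilon\phi_{\max}$ in time $\tilde O(n+\varepsilon^{-\gamma})$.

(ii) It finds all awards with error at most $1$ in time $\tilde O(n+\phi_{\max}^{\gamma})$.

(iii) It finds $\phi$ exactly in time $(n\log W)^{O(1)}\mathcal L^{\gamma}$.

**Proof.** By repetition and taking medians, we may assume that all calls below succeed with high probability.

By Lemma 3.2, an algorithm as in (iii) solves $k$-SUM in time $O(m^{\gamma k+C})$, with $C$ independent of $k$. This contradicts the hypothesis for large even $k$. Now suppose that (i) or (ii) is possible.

*Step 1: answering many counting queries at once.* Let $A$ and $B$ be nonempty lists of at most $s$ integers, and let $Q$ be a list of $r\ge s$ integers, all of absolute value $O(U)$. We compute
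$$\nu(z)=\#\{(x,y)\in A\times B:x+y=z\}\qquad\text{for all }z\in Q.$$

Repeat each entry of $A$ and $B$ exactly $g=\lceil r/s\rceil$ times. Apply Lemma 3.2, with $k=3$, to these two lists and $-Q$. Then $n=\Theta(r)$, and the player $i$ representing $z$ has $Z_i=g^2\nu(z)$. Moreover,
$$(c_2+c_3)g^2\ge g^2/n^3=\Omega\big(1/(s^2n)\big).$$
It therefore suffices to know the awards with error $c/(s^2n)$, for a small constant $c$.

In case (i), take $\varepsilon=\Theta(1/(Us^2))$. In case (ii), multiply the claims and estates by $\lceil s^2n/c\rceil$, after which $\phi_{\max}=O(Us^2)$. In both cases the time is $\tilde O(r+(Us^2)^\gamma)$.

*Step 2: solving $k$-SUM.* Choose an integer $a\ge2$ with $4a\gamma\le2a-2$, and let $k=4a-2$. Let $A$ list the $s=m^a$ sums from the first $a$ lists, and let $B$ list those from the next $a$. Let $Q$ list the $r=m^{2a-2}$ negated sums from the remaining lists. We seek $x\in A$, $y\in B$ and $z\in Q$ with $x+y=z$.

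Choose a random prime $q\le U=\lceil Cs^2\log^2m\rceil$, with $C$ a large constant. Reduce $A$ and $B$ modulo $q$, and query both $z\bmod q$ and $(z\bmod q)+q$. For any sublist $A'$ of $A$, Step 1 then tells us which $z\in Q$ are congruent to an element of $A'+B$.

For each $j=1,\dots,\lceil\log_2s\rceil+1$, retain each entry of $A$ independently with probability $2^{-j}$. For each bit position, apply the test to the retained entries whose index has a $1$ in that position. For every $z$, the answers spell out an index. If it is the index of an entry $x\in A$, check over the integers whether $z-x\in B$. Accept if some check succeeds. Only true solutions are accepted.

Suppose that $z^*$ occurs in a solution. There are at most $s^2$ nonzero numbers $x+y-z^*$, each with $O(\log m)$ prime factors. With probability at least $1/2$, the prime $q$ divides none of them. In that event, the entries of $A$ that pass the test for $z^*$ are exactly those in a true solution with $z^*$. Let $t\ge1$ be their number. For the $j$ with $2t\le2^j<4t$, exactly one of them is retained with probability at least $1/8$, and its index is then recovered.

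A constant number of repetitions solves $k$-SUM in time $\tilde O(r+s^{4\gamma})=\tilde O(m^{k/2-1})$, a contradiction. ∎

## 4 Relation to Trigonometric Sums

Write $\mathbf e(x)=\exp(2\pi\sqrt{-1}\,x)$. We replace $|y|$ in (2) by a sum of terms $\mathbf e(ty)$, and then integrate each term.

### 4.1 A Random Approximation of the Absolute Value

A fixed trigonometric polynomial of degree $K$ approximates a corner with uniform error of order $1/K$ at best. With $K$ freely chosen integer frequencies, the best order is $K^{-3/2}$, by a result of Maiorov (see [19]). We only need a small *expected* error at each point, and this allows order $K^{-2}$ up to logarithmic factors.

**Lemma 4.1.** Let $R>0$, and let $K\ge2$ and $\lambda\ge1$ be integers. There are explicit random periods $P_0,\dots,P_{2\lambda}$ and coefficients $f_{\ell k}$ such that the real function
$$F(y)=\sum_{\ell=0}^{2\lambda}\sum_{k\in\mathbb Z}f_{\ell k}\,\mathbf e(ky/P_\ell)$$
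has the following properties.

(a) $|f_{\ell k}|\le Re^{-k^2/K^2}$ for all $\ell$ and $k$.

(b) Put $\rho(y)=F(y)-|y|$. Whenever $-R\le y\le y+w\le R$,
$$\mathbb E\,|\rho(y+w)-\rho(y)|\le\min\left\{\frac{16R}{K^2},\ \frac{9\lambda w}{K}\right\}+Re^{-\lambda}.$$

**Proof.** Let $Z$ be a standard normal variable. Put $g_h(y)=\mathbb E|y+hZ|$ and $h_\ell=2^{-\ell}R/K$. Then $0\le g_h(y)-|y|\le h$. By the heat equation,
$$b_\ell(y):=g_{h_{\ell-1}}(y)-g_{h_\ell}(y)=\int_{h_\ell^2}^{4h_\ell^2}\frac{e^{-y^2/(2u)}}{\sqrt{2\pi u}}\,du\qquad(\ell\ge1).$$
In particular, $\|b_\ell\|_1=3h_\ell^2$ and $\|b_\ell'\|_1=2b_\ell(0)\le2h_\ell$.

Let $P_0=4R$ and $F_0(y)=\mathbb E\,\mathrm{dist}(y+h_0Z,\,4R\mathbb Z)$. This smoothed triangle wave has Fourier coefficients $f_{00}=R$,
$$f_{0k}=-\frac{4R}{\pi^2k^2}\,e^{-\pi^2k^2/(8K^2)}\quad(k\text{ odd}),$$
and $f_{0k}=0$ for all other $k$.

For $\ell\ge1$, draw $P_\ell$ uniformly from $[Kh_\ell,2Kh_\ell]$. Put $F_\ell(y)=-\sum_{m\in\mathbb Z}b_\ell(y+mP_\ell)$. Its Fourier coefficients are
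$$f_{\ell k}=-\frac1{P_\ell}\int_{h_\ell^2}^{4h_\ell^2}e^{-2\pi^2uk^2/P_\ell^2}\,du.$$
Let $F=\sum_\ell F_\ell$. The two formulas give (a).

For (b), telescoping gives
$$\rho(y)=\big(F_0(y)-g_{h_0}(y)\big)-\sum_{\ell=1}^{2\lambda}\sum_{m\ne0}b_\ell(y+mP_\ell)+\big(g_{h_{2\lambda}}(y)-|y|\big).\tag{3}$$
We bound the increment of each of the three terms.

On $[-R,R]$, the derivative of the first term has absolute value at most $2\Pr[|Z|\ge K]\le2/K^2$. Its increment is therefore at most $\min\{4R/K^2,w/K\}$.

For the second term, we use the following inequality. If $b$ is integrable and $P$ is uniform on $[a,2a]$, then for every $y$,
$$\mathbb E\sum_{m\ne0}|b(y+mP)|=\frac1a\int_{\mathbb R}|b(y+u)|\sum_{m\ne0:\ u/m\in[a,2a]}\frac1{|m|}\,du\le\frac{2\|b\|_1}{a}.\tag{4}$$
Indeed, the integers in the inner sum have one sign, and their absolute values lie in $[m_0,2m_0]$, where $m_0$ is the smallest of them.

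Applying (4) to $b_\ell$ at $y$ and at $y+w$ bounds the expected absolute increment by $\sum_\ell12h_\ell/K\le12R/K^2$. Applying (4) to $b_\ell'$ and integrating over $[y,y+w]$ bounds it by $2\lambda\cdot4w/K$.

The third term lies between $0$ and $h_{2\lambda}\le Re^{-\lambda}$. Adding the three bounds proves (b). ∎

### 4.2 One Polynomial for All Players

Fix a frequency $t$ and put $z_j=\mathbf e(tw_j)$. Then
$$\mathbb E\,\mathbf e(tX_i(p))=\prod_{j\ne i}(1-p+pz_j).\tag{5}$$
We cannot afford $n$ operations for each frequency. The next lemma shows that a few power sums suffice, even when (5) oscillates rapidly in $p$.

**Lemma 4.2.** Let $I\subseteq[0,1]$ be an interval, let $\lambda\ge1$ be an integer, and put $d=11\lambda$. There is a Laurent polynomial $Q_t$, with exponents between $-d-1$ and $d$, such that
$$\left|\int_I\prod_{j\ne i}(1-p+pz_j)\,dp-Q_t(z_i)\right|\le2e^{-\lambda}\qquad(\forall i\in N).$$
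Its coefficients are obtained from $I$, $n$, $\mathbf e(tW)$ and the sums $\sum_jz_j^m$ $(1\le m\le d)$ by $\lambda^{O(1)}$ arithmetic operations and evaluations of the exponential function.

**Proof.** Split $I$ at $1/2$. On each part we approximate the integrand with error at most $2e^{-\lambda}$.

*Case 1: $I\subseteq[0,1/2]$.* Put $a_j=z_j-1$ and $A_m=\sum_ja_j^m$. The binomial theorem gives $A_1,\dots,A_d$ from the power sums. Let
$$V=\sum_j|a_j|^2=-2\,\mathrm{Re}\,A_1,\qquad p_0=\frac{4\lambda}{\max\{V,8\lambda\}}\le\frac12.$$
For real $p$ we have $|1+pa_j|^2=1-p(1-p)|a_j|^2$. Hence, for $0\le p\le1/2$,
$$\prod_{j\ne i}|1+pa_j|\le e^{-p(1-p)(V-4)/2}\le e^{1/2-pV/4}.$$
If $p_0<p\le1/2$, then $pV>4\lambda$, and we approximate the integrand by zero.

For $p\le p_0$, write the integrand as $e^{pA_1}G_i(p)$, where
$$G_i(p)=e^{-pa_i}\prod_{j\ne i}(1+pa_j)e^{-pa_j}$$
is an entire function. Every complex $u$ satisfies $|(1+u)e^{-u}|\le e^{|u|^2/2}$, because $|1+u|^2\le\exp(2\,\mathrm{Re}\,u+|u|^2)$. Thus, on the complex disc $|p|\le2p_0$,
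$$|G_i(p)|\le e^{2+2p_0^2V}\le e^{2+4\lambda}.$$
By Cauchy's estimate, the Taylor polynomial of $G_i$ of degree $d$ has error at most $e^{2+4\lambda}2^{-d}\le e^{-\lambda}$ on $[0,p_0]$. On this interval we also have $|e^{pA_1}|\le1$.

Near $p=0$,
$$G_i(p)=\frac1{1+pa_i}\exp\Big(\sum_{m\ge2}\frac{(-1)^{m-1}A_mp^m}{m}\Big)=\sum_{s\ge0}(-a_ip)^s\sum_{r\ge0}\beta_rp^r.$$
Here $\beta_0=1$ and $r\beta_r=\sum_{m=2}^r(-1)^{m-1}A_m\beta_{r-m}$. These coefficients do not depend on $i$, so we may take
$$Q_t(z)=\sum_{r+s\le d}\beta_r(1-z)^sJ_{r+s},\qquad J_m=\int_{I\cap[0,p_0]}p^me^{pA_1}\,dp.$$
Each $J_m$ has a closed form, found by integration by parts when $A_1\neq0$.

*Case 2: $I\subseteq[1/2,1]$.* With $q=1-p$,
$$\prod_{j\ne i}(1-p+pz_j)=\mathbf e(tW)\,z_i^{-1}\,\overline{\prod_{j\ne i}(1-q+qz_j)}.$$
Apply Case 1 and use $\overline{z_i}=z_i^{-1}$. ∎

## 5 Monte Carlo Method

By Lemma 2.3(c), we may first truncate the claims. This preserves $E<W$, since $n\ge2$.

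**Assumption 5.1.** Every claim satisfies $w_i\le E$.

Put $H=\max_iw_i$ and $\alpha=E/W$. Given a positive integer $T$ and a sufficiently large absolute constant $C$, set
$$\lambda=\lceil C\ln(WT)\rceil,\qquad K=4000\lambda^2T,\qquad M=\lambda K,\qquad d=11\lambda,$$
$$D=12\lambda\sqrt{EH},\qquad R=2D,\qquad p_-=\max\Big\{0,\frac{E-D}W\Big\},\qquad p_+=\min\Big\{1,\frac{E+D}W\Big\}.$$
The target accuracy for player $i$ is
$$\tau_i=\frac\alpha4\min\Big\{\frac{w_i}T,\ \frac H{T^2}\Big\}.$$

> **Algorithm 1**
>
> **Input:** A game satisfying Assumption 5.1 and a positive integer $T$.
>
> **Output:** Estimates $\xi_1,\dots,\xi_n$.
>
> 1. Draw the periods $P_0,\dots,P_{2\lambda}$ of Lemma 4.1.
> 2. For each $\ell=0,\dots,2\lambda$:
>    - Compute $\sigma_m=\sum_j\mathbf e(mw_j/P_\ell)$ for all $|m|\le dM$.
>    - For each $|k|\le M$, use $\sigma_k,\sigma_{2k},\dots,\sigma_{dk}$ to compute the polynomial $Q_{k/P_\ell}$ of Lemma 4.2 for $I=[p_-,p_+]$.
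>    - Form $\Psi_\ell(z)=\sum_{|k|\le M}f_{\ell k}\,\mathbf e(-kE/P_\ell)\,(1-z^k)\,Q_{k/P_\ell}(z^k)$.
>    - Evaluate $\Psi_\ell$ at the $n$ points $\mathbf e(w_i/P_\ell)$.
> 3. Return $\xi_i=\frac12(p_-+p_+)w_i+\frac12\,\mathrm{Re}\sum_\ell\Psi_\ell(\mathbf e(w_i/P_\ell))$ for each $i$.

We use the nonuniform fast Fourier transform [2, 6] in the following form. Let $\theta_1,\dots,\theta_n$ be real, and let $u_j,v_m$ be complex numbers of modulus at most $2^B$. Then all the sums
$$\sum_ju_j\mathbf e(m\theta_j)\quad(|m|\le M'),\qquad\sum_{|m|\le M'}v_m\mathbf e(m\theta_j)\quad(1\le j\le n)$$
can be computed with error $2^{-B}$ in time $(n+M')(B+\log(nM'))^{O(1)}$. To see this, round each $\theta_j$ to a grid of mesh $\Theta(1/M')$ and expand the remaining factor in a Taylor series. Each term of the series costs one ordinary FFT.

**Lemma 5.2.** Algorithm 1 can be implemented in time $\tilde O(n+T)$ so that $\mathbb E|\xi_i-\phi_i|\le\tau_i/4$ for every $i$.

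**Proof.** Call a quantity *negligible* if it is at most $e^{-\lambda}(WK)^{O(1)}$, with an absolute constant in the exponent. Since $\tau_i\ge1/(4WT^2)$, a bounded number of negligible terms sum to at most $\tau_i/8$ when $C$ is large enough.

*Step 1: restricting the arrival time.* Suppose that $pW\le E+D$. Then $X_i(p)$ is a sum of independent terms in $[0,H]$, with variance at most $(E+D)H$. Since $H\le\sqrt{EH}=D/(12\lambda)$, Bernstein's inequality gives
$$\Pr\Big[|X_i(p)-\mathbb EX_i(p)|\ge\frac D2\Big]\le2\exp\Big(-\frac{D^2/4}{2EH+7HD/3}\Big)\le2e^{-\lambda}.$$
The means of $X_i(p)$ and $X_i(p)+w_i$ are within $H$ of $pW$. So, except with probability $2e^{-\lambda}$, both variables are within $D$ of $pW$. With the same exceptional probability, the following hold.

- If $p<p_-$, player $i$ is paid in full.
- If $p>p_+$, player $i$ is paid nothing. Here we use that $X_i(p)$ stochastically dominates $X_i(p_+)$.
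- If $p_-\le p\le p_+$, both $Y_i(p)$ and $Y_i(p)+w_i$ lie in $[-R,R]$.

By (2), $\phi_i$ differs negligibly from
$$\frac{p_-+p_+}2\,w_i+\frac12\int_{p_-}^{p_+}\mathbb E\big[|Y_i(p)|-|Y_i(p)+w_i|\big]\,dp.\tag{6}$$

*Step 2: replacing the absolute value.* Replace $|\cdot|$ in (6) by $F$, taking the inner expectation over $Y_i(p)$ only. Lemma 4.1(a) gives $\sum_{\ell,k}|f_{\ell k}|=O(\lambda KR)$, so the exceptional event contributes a negligible amount. Outside that event, we apply Lemma 4.1(b) to each value of $Y_i(p)$.

We have
$$p_+-p_-\le R/W\le24\lambda\alpha,\qquad R^2/W=576\lambda^2\alpha H.$$
Up to a negligible term, the absolute change in (6), averaged over the periods, is therefore at most
$$\frac R{2W}\min\Big\{\frac{16R}{K^2},\frac{9\lambda w_i}K\Big\}\le\min\Big\{\frac{4608\lambda^2\alpha H}{K^2},\frac{108\lambda^2\alpha w_i}K\Big\}\le\frac{\tau_i}8.$$

*Step 3: evaluating the sum.* By Lemma 4.1(a), the terms with $|k|>M$ have negligible total. By (5), the term of frequency $t=k/P_\ell$ contributes
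$$\tfrac12f_{\ell k}\,\mathbf e(-tE)\,(1-z_i)\int_{p_-}^{p_+}\prod_{j\ne i}(1-p+pz_j)\,dp.$$
By Lemma 4.2, replacing each integral by $Q_t(z_i)$ causes a negligible total error. The real part of the resulting expression is $\xi_i$. This proves the error bound.

*Step 4: time and precision.* Each of the $2\lambda+1$ levels uses two nonuniform transforms with $M'\le(d+2)M$. It also uses $\lambda^{O(1)}$ operations for each of $2M+1$ frequencies. The total is $(n+T)\lambda^{O(1)}$ operations.

Numbers with $\lambda^{O(1)}$ bits suffice, for the following reasons.

- The periods, their reciprocals and the $A_m$ have modulus at most $2^{O(\lambda)}$. The recurrence for $\beta_r$ has $d$ steps, so its values and its error amplification are at most $2^{O(\lambda^2)}$.
- The cutoff $p_0$ is a Lipschitz function of $V$. Each $J_m$ is a Lipschitz function of its endpoints and of $A_1$ in the region $\mathrm{Re}\,A_1\le1$.
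- We evaluate $J_m$ by parts if $|A_1|\ge1$, or by the exponential series if $|A_1|\le2$. This avoids division by a small number.
- The remaining steps form sums and products of $O(d)$ such factors, and evaluate elementary functions.

All rounding errors are thus amplified by at most $2^{\lambda^{O(1)}}$, and can be made negligible. In particular, only $\lambda^{O(1)}$ random bits of each period are read. ∎

**Theorem 5.3.** There is a randomized algorithm that, given a bankruptcy game with integer data, a positive integer $T$ and $0<\delta<1$, runs in time $\tilde O(n+T)$ and returns a vector $\phi^A$ with the following properties.

(a) The vector $\phi^A$ always lies in the core, and $w_i\le w_j$ implies $\phi^A_i\le\phi^A_j$.

(b) With probability at least $1-\delta$,
$$|\phi_i^A-\phi_i|\le\min\Big\{\frac{\phi_i}T,\ \frac{\phi_{\max}}{T^2}\Big\}\qquad(\forall i\in N).$$

**Proof.** Truncate the claims. Property (a) for the truncated claims implies (a) for the original ones.

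By Lemma 5.2 and Markov's inequality, $\Pr[|\xi_i-\phi_i|>\tau_i]\le1/4$. Run Algorithm 1 independently $O(\log(n/\delta))$ times, and let $\mu_i$ be the median estimate for player $i$. With probability at least $1-\delta$, we have $|\mu_i-\phi_i|\le\tau_i$ for all $i$. Call this event *success*.

After sorting the claims, compute
$$l_i=\max_{j:\,w_j\le w_i}\max\{0,\mu_j-\tau_j\},\qquad u_i=\min_{j:\,w_j\ge w_i}\min\{w_j,\mu_j+\tau_j\}.$$
Both are nondecreasing functions of the claim, with $l_i\ge0$ and $u_i\le w_i$.

If $l\le u$ and $\sum_il_i\le E\le\sum_iu_i$, return the convex combination of $l$ and $u$ whose entries sum to $E$. Otherwise return $\alpha\boldsymbol w$. In both cases (a) holds.

On success, Lemma 2.3(a) gives $l\le\phi\le u$, so the first case occurs. Consequently,
$$|\phi_i^A-\phi_i|\le u_i-l_i\le2\tau_i=\frac\alpha2\min\Big\{\frac{w_i}T,\frac H{T^2}\Big\}.\tag{7}$$
Lemma 2.3(d) now gives (b). ∎

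**Corollary 5.4.** With probability at least $1-\delta$, all awards can be found

(a) with error at most $1/2$, in time $\tilde O(n+\sqrt{\phi_{\max}})$, and hence in time $\tilde O(n+\sqrt E)$;

(b) with error at most $\varepsilon\phi_{\max}$, in time $\tilde O(n+\varepsilon^{-1/2})$;

(c) with relative error at most $\varepsilon$, in time $\tilde O(n+\varepsilon^{-1})$.

**Proof.** For (a), take $T=\lceil\sqrt{\alpha H}\,\rceil$ in (7), and note that $\alpha H\le2\phi_{\max}$ by Lemma 2.3(d). For (b) and (c), take $T=\lceil\varepsilon^{-1/2}\rceil$ and $T=\lceil\varepsilon^{-1}\rceil$. ∎

Under Hypothesis 3.1, Theorem 3.3 shows that the exponents in (a) and (b) cannot be lowered.

## 6 Recursive Algorithm

The recursions analysed in [21] visit each of the $\mathcal L$ or $\mathcal W$ coalitions. We stop branching as soon as the remaining coalitions can be read from a short table. In this section we count arithmetic operations, as in [21].

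**Theorem 6.1.** The Shapley value of $\mathrm{BG}[E;\boldsymbol w]$ can be computed exactly and deterministically with $O\big(n^2\sqrt{\min\{\mathcal L,\mathcal W\}}\big)$ arithmetic operations.

**Proof.** Replacing $E$ by $W-E$ exchanges $\mathcal L$ and $\mathcal W$. Also, $\mathcal L\le\mathcal W$ when $E\le W/2$. By Lemma 2.3(b), it is enough to obtain the bound $O(n^2\sqrt{\mathcal L})$.

Call $S$ *feasible* if $w(S)<E$, and let $\Lambda$ be the number of feasible sets. The feasible sets not counted by $\mathcal L$ have size $n-1$, so there are at most $n$ of them. If there is one, its proper subsets give $\mathcal L\ge2^{n-1}-1\ge n/2$. Thus $\Lambda\le3\mathcal L$.

*Step 1: tables.* Fix $K\ge2$. For $0\le j\le n$, let $\mathcal B_j$ consist of the $K$ subsets of $\{j+1,\dots,n\}$ with the smallest total claims. Break ties arbitrarily, and take all subsets if there are fewer than $K$. We obtain $\mathcal B_{j-1}$ by merging $\mathcal B_j$ with $\{B\cup\{j\}:B\in\mathcal B_j\}$ and keeping the first $K$ sets.

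*Step 2: recursion.* Start with empty families $\mathcal A_0,\dots,\mathcal A_n$ and call $\mathrm{Split}(0,\emptyset)$.

> **Algorithm 2:** $\mathrm{Split}(j,A)$, where $A\subseteq\{1,\dots,j\}$
>
> 1. If $|\mathcal B_j|=K$ and $w(A)+\max_{B\in\mathcal B_j}w(B)<E$, call $\mathrm{Split}(j+1,A)$ and $\mathrm{Split}(j+1,A\cup\{j+1\})$.
> 2. Otherwise, add $A$ to $\mathcal A_j$.

No call branches at depth $n$. A call that branches has at least $K$ feasible completions, and distinct calls at the same depth have disjoint sets of completions. Hence there are at most $1+2n\Lambda/K$ calls.

When a call stops, every $B\subseteq\{j+1,\dots,n\}$ for which $A\cup B$ is feasible belongs to $\mathcal B_j$. Each feasible set therefore equals $A\cup B$ for exactly one triple $(j,A,B)$ with $A\in\mathcal A_j$ and $B\in\mathcal B_j$.

Try $K=2,4,8,\dots$, abandoning any attempt that exceeds $1+2nK$ calls. An attempt succeeds at the latest when $K\ge\sqrt\Lambda$. All attempts together create $O(n\sqrt\Lambda)$ sets.

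*Step 3: summation.* Put $u(S)=(E-w(S))_+$ and $c_{-1}=c_n=0$. Formula (1) gives
$$\phi_i=\sum_Sc_{|S|}u(S)-\sum_{S\ni i}(c_{|S|}+c_{|S|-1})u(S).$$
For either coefficient sequence $(\kappa_s)$ in this formula, and for $A\in\mathcal A_j$ and $B\in\mathcal B_j$, define
$$x_j(A)=\sum_{B'\in\mathcal B_j}\kappa_{|A|+|B'|}\,u(A\cup B'),\qquad y_j(B)=\sum_{A'\in\mathcal A_j}\kappa_{|A'|+|B|}\,u(A'\cup B).$$

Scan $\mathcal A_j$ in decreasing order of total claim. For each cardinality, maintain the number and the total claim of the sets $B'\in\mathcal B_j$ with $w(B')<E-w(A)$. This gives all $x_j(A)$ with $O(n)$ operations per listed set, including sorting. The $y_j(B)$ are found in the same way.

By uniqueness of the representation, $\sum_S\kappa_{|S|}u(S)$ is the sum of all $x_j(A)$, and
$$\sum_{S\ni i}\kappa_{|S|}u(S)=\sum_j\Big(\sum_{A\in\mathcal A_j:\ i\in A}x_j(A)+\sum_{B\in\mathcal B_j:\ i\in B}y_j(B)\Big).$$
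Accumulating these sums for all players again takes $O(n)$ operations per listed set. The total is $O(n^2\sqrt\Lambda)$. ∎

## 7 Conclusion

We have obtained two square-root bounds for bankruptcy games with integer data.

1. A randomized algorithm finds all Shapley awards to within one monetary unit in time $\tilde O(n+\sqrt{\phi_{\max}})$. The same algorithm is an order-preserving FPRAS whose output lies in the core.
2. A deterministic algorithm finds the exact awards with $O\big(n^2\sqrt{\min\{\mathcal L,\mathcal W\}}\big)$ arithmetic operations.

Under Hypothesis 3.1, both exponents are optimal in the sense of Theorem 3.3. The first lower bound does not restrict algorithms that spend a higher power of $n$. We have not optimized constants or logarithmic factors.

### Future Work

We do not know whether the first bound can be attained deterministically. It also remains to decide whether relative error $\varepsilon$ for every player, including those with very small claims, is possible in time $\tilde O(n+\varepsilon^{-\gamma})$ for some $\gamma<1$. Theorem 3.3 excludes only $\gamma<1/2$.
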